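\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}

\title[A short convergence proof for a hybrid algorithm]
{A short convergence proof for Hieu's hybrid algorithm for equilibrium problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof that Hieu's hybrid algorithm for a system of
pseudomonotone equilibrium problems converges strongly. One inequality, valid at
every feasible point, shows that the cuts contain the solutions, that the errors
vanish, and that a weak cluster point is a solution. The proof uses weaker
assumptions than the original one and doubles the range of step sizes. We also
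correct the initialization, which as printed can lead to a wrong limit.
\end{abstract}

\maketitle

\section{Introduction}

Let $C$ be a nonempty closed convex set in a real Hilbert space $H$, and let
$f_1,\ldots,f_N:C\times C\to\mathbb R$. We seek a common solution of the
associated equilibrium problems, that is, a point of
\[
F=\{x\in C:\ f_i(x,z)\ge0\ \text{for all } z\in C \text{ and } i=1,\ldots,N\}.
\]
Systems of variational inequalities and of convex minimization problems have
this form \cite{BO}. Hieu \cite{H} proposed the iteration
\[
\begin{cases}
y^i_{n+1}=\argmin\limits_{y\in C}\{\lambda f_i(y^i_n,y)+\frac12\|x_n-y\|^2\},
\quad i=1,\ldots,N,\\
x_{n+1}=P_{C_n\cap Q_n}(x_0),
\end{cases}
\]
where $C_n\cap Q_n$ is given by $N+1$ affine inequalities (see
Algorithm~\ref{alg}). His main result \cite[Theorem~1]{H} asserts that the
iterates converge strongly to the point of $F$ nearest to $x_0$. Our purpose is
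to simplify its proof.

Proximal point methods solve a regularized equilibrium problem at each step
\cite{CH}, and extragradient methods solve two convex programs \cite{K,QMH}.
Either can be made strongly convergent by the hybrid projection step, which goes
back to Haugazeau \cite{Hau}; see \cite{BC01,SS}, and \cite{M} for a recent
treatment. For monotone variational inequalities, Malitsky and Semenov \cite{MS}
used an idea of Popov \cite{P} to construct cuts $C_n$ for which one program per
step is enough. Hieu carried these cuts over to bifunctions in \cite{H,H2,H3}.

The proofs in \cite{H,H2,H3,MS} follow a common plan. An estimate valid at
solutions is derived by repeatedly expanding squares. A lemma on three real
sequences then controls the residuals, a second argument from the optimality
conditions identifies the weak cluster points, and the Kadec--Klee property
gives convergence in norm.

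We use instead one sharper estimate, \eqref{key} below, which is just the sum of
three elementary inequalities. It holds at every $z\in C$ and keeps a term
$\|x_n-y_n^i\|^2$ that is absent from the earlier estimate. Taking $z\in F$
justifies the cuts. Taking $z=y_n^i$ cancels the new term and shows that the
errors vanish. Fixing $z$ and passing to the limit shows that a weak cluster
point is a solution. The inequality defining $Q_n$, applied to that one point,
then gives strong convergence of the whole sequence. We need no subdifferential
calculus, no auxiliary lemma on sequences, no appeal to the Kadec--Klee
property, and no proof that $F$ is closed and convex.

The statement in \cite{H} needs one correction. It prescribes $y_1^i=y_0^i$,
but its proof uses the optimality condition for $y_1^i$, and the statement is
false for that initialization (Remark~\ref{start}). We compute $y_1^i$ by the
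same rule as the later iterates, as in \cite{MS}. Our theorem also covers the
printed initialization whenever its first cut contains $F$.

\section{Preliminaries}

\begin{definition}
A bifunction $f:C\times C\to\mathbb R$ is \emph{pseudomonotone} if $f(x,y)\ge0$
implies $f(y,x)\le0$. It is \emph{Lipschitz-type continuous} with constants
$c_1,c_2>0$ if
\[
f(x,z)-f(x,y)\le f(y,z)+c_1\|x-y\|^2+c_2\|y-z\|^2\qquad(x,y,z\in C).
\]
\end{definition}

Each $f=f_i$ is subject to the following conditions.
\begin{itemize}
\item[(A1)] $f$ is pseudomonotone and vanishes on the diagonal.
\item[(A2)] $f$ is Lipschitz-type continuous with constants $c_1,c_2$.
\item[(A3)] $f(\cdot,z)$ is sequentially weakly upper semicontinuous on $C$ for
every $z\in C$.
\item[(A4)] $f(x,\cdot)$ is convex and lower semicontinuous on $C$ for every
$x\in C$.
\end{itemize}
These are implied by the hypotheses of \cite{H}, where $f$ is weakly continuous
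and $f(x,\cdot)$ is convex and subdifferentiable.

Our tools are the identity
\begin{equation}\label{cos}
2\langle u-v,w-v\rangle=\|u-v\|^2+\|w-v\|^2-\|u-w\|^2
\end{equation}
and the basic property of proximal points.

\begin{lemma}\label{prox}
Let $K\subset H$ be nonempty, closed and convex, let $g:K\to\mathbb R$ be convex
and lower semicontinuous, and let $x\in H$. Then $g+\frac12\|x-\cdot\|^2$ has a
unique minimizer $u$ on $K$, and
\[
\langle x-u,z-u\rangle\le g(z)-g(u)\qquad(z\in K).
\]
\end{lemma}

\begin{proof}
Existence and uniqueness are classical \cite[Chapter~12]{BC}. Comparing $u$ with
$u+t(z-u)$ for $0<t<1$ and using convexity gives
$\langle x-u,z-u\rangle\le g(z)-g(u)+\frac t2\|z-u\|^2$. Let $t\to0$.
\end{proof}

We write $P_K(x)$ for the point of a set $K$ nearest to $x$, when there is
exactly one. The case $g=0$ of Lemma~\ref{prox} is the usual projection
inequality.

\section{Convergence analysis}

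\begin{algorithm}\label{alg}
\textbf{Initialization.} Take $x_0\in H$, $y_0^1,\ldots,y_0^N\in C$, and
$\lambda,k>0$ with
\begin{equation}\label{par}
2\lambda(c_1+c_2)+\frac1k<2.
\end{equation}
Perform the following steps for $n=0,1,2,\ldots$

\noindent\textbf{Step 1.} For each $i$, let
$y^i_{n+1}=\argmin_{y\in C}\{\lambda f_i(y^i_n,y)+\frac12\|x_n-y\|^2\}$.

\noindent\textbf{Step 2.} Let $x_{n+1}=P_{C_n\cap Q_n}(x_0)$. Here $C_0=Q_0=H$,
so that $x_1=x_0$, and for $n\ge1$
\begin{align*}
C_n&=\{z\in H:\ \|y^i_{n+1}-z\|^2\le\|x_n-z\|^2+\epsilon_n^i
\ \text{ for } i=1,\ldots,N\},\\
Q_n&=\{z\in H:\ \langle x_0-x_n,z-x_n\rangle\le0\},\\
\epsilon_n^i&=k\|x_n-x_{n-1}\|^2+2\lambda c_1\|y^i_n-y^i_{n-1}\|^2
-\Bigl(1-\frac1k-2\lambda c_2\Bigr)\|y^i_{n+1}-y^i_n\|^2.
\end{align*}
\end{algorithm}

The parameter conditions of \cite[Theorem~1]{H} amount to
$2\lambda(c_1+c_2)+1/k<1$, so they imply \eqref{par}. The terms $\|z\|^2$ cancel
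in the definition of $C_n$, so $C_n\cap Q_n$ is closed and convex. By
\eqref{cos},
\begin{equation}\label{Q}
z\in Q_n\iff\|z-x_n\|^2\le\|z-x_0\|^2-\|x_n-x_0\|^2.
\end{equation}

From now on we omit the index $i$: every assertion about $f$, $y_n$ and
$\epsilon_n$ holds for each $i$. Put $d_n=\|y_{n+1}-y_n\|^2$.

\begin{lemma}\label{central}
If $n\ge1$ and $x_n$ is defined, then for every $z\in C$
\begin{equation}\label{key}
\|y_{n+1}-z\|^2+\|x_n-y_n\|^2\le\|x_n-z\|^2+\epsilon_n+2\lambda f(y_n,z).
\end{equation}
\end{lemma}

\begin{proof}
Lemma~\ref{prox} for $y_{n+1}$, Lemma~\ref{prox} for $y_n$ followed by (A2), and
Young's inequality give, respectively,
\begin{align*}
2\langle x_n-y_{n+1},z-y_{n+1}\rangle
&\le2\lambda\bigl[f(y_n,z)-f(y_n,y_{n+1})\bigr],\\
2\langle x_{n-1}-y_n,y_{n+1}-y_n\rangle
&\le2\lambda\bigl[f(y_n,y_{n+1})+c_1d_{n-1}+c_2d_n\bigr],\\
2\langle x_n-x_{n-1},y_{n+1}-y_n\rangle
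&\le k\|x_n-x_{n-1}\|^2+d_n/k.
\end{align*}
Their sum is
\[
2\langle x_n-y_{n+1},z-y_{n+1}\rangle+2\langle x_n-y_n,y_{n+1}-y_n\rangle
\le2\lambda f(y_n,z)+\epsilon_n+d_n.
\]
By \eqref{cos}, the left side equals
$\|y_{n+1}-z\|^2-\|x_n-z\|^2+\|x_n-y_n\|^2+d_n$.
\end{proof}

\begin{lemma}\label{limits}
Suppose that $F\ne\emptyset$.
\begin{itemize}
\item[\rm i.] All iterates are defined, and $F\subset C_n\cap Q_n$ for all $n$.
\item[\rm ii.] $\|x_n-x_0\|$ is nondecreasing with a finite limit $\rho$, and
$\sum_n\|x_{n+1}-x_n\|^2\le\rho^2$.
\item[\rm iii.] $\epsilon_n\to0$ and $\|y_n-x_n\|\to0$.
\end{itemize}
\end{lemma}

\begin{proof}
i. We have $F\subset C_0\cap Q_0$. If $F\subset C_{n-1}\cap Q_{n-1}$, then $x_n$
is defined, and the projection inequality gives $F\subset Q_n$. For $z\in F$,
pseudomonotonicity gives $f(y_n,z)\le0$, so $z\in C_n$ by \eqref{key}.

ii. Apply \eqref{Q} to a point of $F$ to see that $\|x_n-x_0\|$ is bounded.
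Apply it to $x_{n+1}\in Q_n$ to get monotonicity and, by telescoping, the bound
on the sum.

iii. For $z=y_n$, inequality \eqref{key} reads $d_n\le\epsilon_n$, that is,
\[
\delta d_n\le2\lambda c_1(d_{n-1}-d_n)+k\|x_n-x_{n-1}\|^2,
\qquad \delta=2-\frac1k-2\lambda(c_1+c_2)>0.
\]
Summing gives $\delta\sum_{n\ge2}d_n\le2\lambda c_1d_1+k\rho^2$. Hence
$d_n\to0$, and so $\epsilon_n\to0$. Since $x_{n+1}\in C_n$,
\[
\|y_{n+1}-x_{n+1}\|^2\le\|x_n-x_{n+1}\|^2+\epsilon_n\to0.\qedhere
\]
\end{proof}

\begin{theorem}\label{main}
Let $f_1,\ldots,f_N$ satisfy {\rm(A1)--(A4)}, and let $F\ne\emptyset$. Then
$P_F(x_0)$ exists, and it is the strong limit of the sequences $\{x_n\}$ and
$\{y_n^i\}$, $i=1,\ldots,N$, of Algorithm~\ref{alg}. The same holds if the points
$y_1^i\in C$ are prescribed rather than computed, provided that $F\subset C_1$.
\end{theorem}

\begin{proof}
The bounded sequence $\{x_n\}$ has a subsequence $x_{n_j}\rightharpoonup p$, and
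$y_{n_j}\rightharpoonup p$ by Lemma~\ref{limits}. Closed convex sets are weakly
closed, so $p\in C$ and $\|p-x_0\|\le\rho$.

Fix $z\in C$. By Lemma~\ref{limits}, $y_{n+1}-x_n\to0$, and therefore
$\|y_{n+1}-z\|^2-\|x_n-z\|^2-\epsilon_n\to0$. Now (A3) and \eqref{key} give
$f(p,z)\ge\limsup_jf(y_{n_j},z)\ge0$. This holds for every $z$ and every $i$, so
$p\in F$.

In particular $p\in Q_n$ for all $n$, and \eqref{Q} yields
\[
\|p-x_n\|^2\le\rho^2-\|x_n-x_0\|^2\to0.
\]
Thus $x_n\to p$ and $y_n\to p$. For $z\in F$, the limit of \eqref{Q} is
$\|z-p\|^2\le\|z-x_0\|^2-\|p-x_0\|^2$, so $p$ is the unique point of $F$ nearest
to $x_0$.

The rule defining $y_1$ entered only through \eqref{key} with $n=1$, which was
needed only for $F\subset C_1$. This proves the last assertion.
\end{proof}

\begin{corollary}\label{cor}
The conclusions of Theorem~\ref{main} hold for all parameters with
\[
0<\lambda<\frac1{c_1+c_2},\qquad k>\frac1{1-\lambda(c_1+c_2)}.
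\]
\end{corollary}

\begin{proof}
These conditions give $2\lambda(c_1+c_2)+2/k<2$, which implies \eqref{par}.
\end{proof}

\begin{remark}
For $N=1$ this range is stated in \cite[Theorem~3]{H}, but it is deduced there
from results that assume $2\lambda(c_1+c_2)<1$. The bound on $\lambda$ is sharp
for the convergence of $\{y_n\}$. Take $H=C=\mathbb R$, $f(x,y)=x(y-x)$,
$c_1=c_2=\frac12$, $x_0=0$ and $y_0=1$. Since $0\in F$ and
Lemma~\ref{limits}.i does not use \eqref{par}, we have $x_n=0$ for all $n$.
Hence $y_n=(-\lambda)^n$, which does not converge if $\lambda\ge1$.
\end{remark}

\begin{remark}\label{start}
With the initialization $y_1=y_0$ of \cite{H}, the proviso $F\subset C_1$ cannot
be dropped. Take $H=\mathbb R$, $C=[0,\infty)$, $N=1$ and $f=0$, so that $F=C$.
Choose any parameters allowed in \cite[Theorem~1]{H}; then
$\alpha=1-1/k-2\lambda c_2>0$. Starting from $x_0=x_1=-1$ and
$y_0=y_1=\sqrt{3/\alpha}$, we find
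\[
y_2=0,\qquad\epsilon_1=-3,\qquad C_1=[1,\infty),\qquad x_2=1.
\]
For $n\ge2$, inequality \eqref{key} is valid and gives $C\subset C_n$. By
induction, $Q_n=[1,\infty)$ and $x_n=1$ for all $n\ge2$, although $P_F(x_0)=0$.
One can keep the printed initialization and omit the first cut instead: with
$C_1=H$, the proof of Theorem~\ref{main} applies to every starting point.
\end{remark}

\begin{remark}
Pairing two consecutive optimality conditions, as in Lemma~\ref{central}, is the
idea of \cite{MS,P}, and its combination with (A2) is taken from \cite{H}.
Carrying a term $f(y_n,z)$ through an estimate is familiar from other methods
for equilibrium problems; compare \cite{HSM}. Parts i and ii of
Lemma~\ref{limits} follow the standard hybrid argument, and the end of the proof
of Theorem~\ref{main} is a short form of the weak-to-strong argument of
\cite{BC01,Hau,SS}. What we add is the form \eqref{key}, its direct derivation,
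and the substitution $z=y_n$. We make no claim about the variant
\cite[Algorithm~2]{H}, in which consecutive steps may use different bifunctions.
\end{remark}

\end{document}
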